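# Federated Bayesian Inference in One Round: Sharp Communication Costs and New Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits Bayesian inference requires when each client speaks only once. The model is logistic regression in dimension $d$ with Gaussian covariates, and each of $b\ge2$ clients holds $n\gg d$ observations. We prove that every one-round protocol needs $\Omega(d+d^3/n)$ bits per client to produce a single posterior draw with constant total variation error. A new one-round Langevin algorithm attains this bound up to logarithmic factors whenever $b\ge\sqrt d$ or $n\gg d^{3/2}$. Recovering the whole posterior costs, up to a logarithm, $d$ bits if $n\gg d^2$ and $d^2$ bits if $d^{3/2}\ll n\ll d^2$. If $n\ll d^{3/2}$, it costs $nd$ bits, the size of the raw data. A second round replaces $n$ by the total sample size in these thresholds, and further rounds bring no additional gain for this task.

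## 1 Introduction

In federated learning (FL) the data stay with the clients, and communication is the scarce resource. The Bayesian target is a product of local factors, and two families of methods aim at it. Interactive samplers, such as Federated Averaging Langevin Dynamics (FALD; Deng et al., 2021) and VR-FALD$^\star$ (Plassier et al., 2023), synchronize many times. Embarrassingly parallel methods (Neiswanger et al., 2014; Scott et al., 2016) collect one message from each client and recombine the messages at the server.

Plassier et al. (2023) optimize their error bounds over the communication frequency and conclude that a single consensus step is a poor choice. That conclusion rests on upper bounds for two algorithms. It leaves open the underlying question: *what does Bayesian inference cost when each client speaks once and may send anything?*

We address this question for Bayesian logistic regression, one of the models in their experiments, in high dimension and with Gaussian covariates. The data are i.i.d. and the model is well specified, so the obstructions we find require no adversarial heterogeneity. Table 1 summarizes the results, with $N=bn$.

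| Task | $d\ll m\ll d^{3/2}$ | $d^{3/2}\ll m\ll d^2$ | $m\gg d^2$ |
|---|---|---|---|
| One draw, one round ($m=n$) | $d^3/n$ (†) | $d^3/n$ | $d$ |
| Whole posterior, one round ($m=n$) | $nd$ | $d^2$ | $d$ |
| Whole posterior, two or more rounds ($m=N$) | $nd$ | $d^2$ | $d$ |

*Table 1: Optimal number of bits per client at fixed total variation error, up to logarithmic factors, under **A1** and $b\ge2$. (†) The upper bound in this cell requires $b\ge n/d$.*

**Contributions.**

- We prove an $\Omega(d+d^3/n)$ lower bound for one posterior draw. It holds for arbitrary messages, shared randomness, unlimited computation and any fixed error below one.
- We construct one-round samplers that attain it in the regimes of Table 1. The server runs a Langevin chain whose trajectory the clients never see.
- We determine the cost of recovering the whole posterior, for one round and for any number of rounds.
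- We obtain a polynomial separation between one and two rounds, and show that it disappears once $n\gg d^2$.

**Related works.** For interactive sampling of strongly log-concave targets, Liang et al. (2026) reduce the $\tilde O(\sqrt d/\epsilon)$ rounds of Plassier et al. (2023) to $\tilde O((d/\epsilon^2)^{1/3})$. For well-conditioned targets at constant accuracy, $d^{o(1)}$ gradient queries suffice (OpenAI, 2026a). These results do not concern one-round protocols.

Polynomial summaries of local likelihoods appear in Huggins et al. (2017) and Montagnani et al. (2026). Jordan et al. (2019) build a surrogate posterior around a common pilot estimate. Communication lower bounds are well developed for point estimation (Duchi et al., 2014; Barnes and Özgür, 2019). In our model a rate-optimal estimate costs only $O(d\log d)$ bits, so estimation bounds cannot explain Table 1. Hayashi and Tan (2018) find the size of approximate sufficient statistics in fixed dimension, and Campbell (2024) proves lower bounds for coresets. We know of no earlier lower bound, superlinear in $d$, for arbitrary one-round posterior samplers on i.i.d. data.

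Our algorithms combine four existing devices:

- expected log-likelihoods (Ramirez and Paninski, 2014);
- simulation of a noisy channel by rejection sampling (Harsha et al., 2010);
- the use of channel or compression noise as Langevin noise, proposed for interactive methods by Zhang et al. (2022) and Hegazy et al. (2024);
- auxiliary-variable subsampling (Maclaurin and Adams, 2014; Zhang and De Sa, 2019).

The test in our sampling lower bound resembles the score attack of Cai et al. (2023). The replica argument in Section D is related to those of Sharan et al. (2019) and OpenAI (2026b).

**Notation and Convention.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mu(f)=\int f\,\mathrm d\mu$. Constants $c,C>0$ may depend on $\delta$ in **A1**, on the order $k$ below, and on their subscripts. All statements are for $d$ larger than such a constant. The notation $\tilde O$ hides powers of $\log d$. A quantity is *negligible* if it is $O(d^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The bounds $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform in $n$ and $b$.

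## 2 Algorithm derivation

Let $\psi(t)=\log(1+e^t)$ and $\theta\sim\mathbf N(0,I_d/d)$. Given $\theta$, the observations $D=(a_j,y_j)_{j\in[N]}$ are i.i.d., with $a_j\sim\mathbf N(0,I_d)$ and $y_j\sim\mathrm{Bernoulli}(\psi'(\langle a_j,\theta\rangle))$. Client $i$ holds the $n$ observations indexed by $J_i$. The posterior is $\pi\propto e^{-U}$, where
$$
U(x)=\frac d2\|x\|^2+\sum_{i=1}^bU^i(x),\qquad U^i(x)=\sum_{j\in J_i}\big[\psi(\langle a_j,x\rangle)-y_j\langle a_j,x\rangle\big].
$$

**A1.** *For a fixed $\delta>0$, we have $d^{1+\delta}\le n\le N\le d^{1/\delta}$.*

All parties share a random seed $R$, independent of $(\theta,D)$. In a *one-round protocol* with budget $B$, client $i$ sends a $B$-bit function $M_i$ of its data and $R$. In an *interactive protocol*, all parties see the transcript, which together with $R$ determines who sends the next bit. Each client sends at most $B$ bits in total. We denote the transcript by $M$ and consider two tasks.

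- A *sampler* outputs a point $X=X(M,R)$. Its error is $\mathbb E\,\mathrm{TV}(\mathrm{Law}(X\mid D),\pi)$.
- A *summary* outputs a probability measure $Q=Q(M,R)$. Its error is $\mathbb E\,\mathrm{TV}(Q,\pi)$.

The first criterion is the usual one for MCMC. The second applies to methods that return an approximate posterior.

**Reference points and surrogate potentials.** Set $\Psi(x)=\mathbb E\psi(\langle a,x\rangle)$ for $a\sim\mathbf N(0,I_d)$, and define
$$
\hat\theta(J)=\operatorname*{arg\,min}_{\|x\|\le2}\Big\{\Psi(x)-\frac1{|J|}\sum_{j\in J}y_j\langle a_j,x\rangle\Big\}.
$$
Each client splits its data into two halves. This gives $2b$ blocks $J_g$, indexed by $g=(i,e)$ with $e\in\{0,1\}$. Block $(i,e)$ has a local and a global reference point, both computed from the opposite halves:
$$
Y_g=\hat\theta(J_{(i,1-e)}),\qquad \bar Y_g=\hat\theta\Big(\bigcup_{l\in[b]}J_{(l,1-e)}\Big).
$$
The *header* of block $g$ consists of $Y_g$, $\sum_{j\in J_g}y_ja_j$ and $\sum_{j\in J_g}\psi'(\langle a_j,Y_g\rangle)a_j$. It costs $O(d\log d)$ bits. The server can compute the $\bar Y_g$ from the headers.

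For $k\in\{1,2\}$, let $r_k(t_0,t)$ be the remainder of the degree-$k$ Taylor expansion of $\psi$ at $t_0$. Then
$$
U(x)=P_k(x)+\sum_g\sum_{j\in J_g}r_k(\langle a_j,Y_g\rangle,\langle a_j,x\rangle),
$$
where $P_k$ is quadratic. The headers determine $P_1$ up to a constant. For $P_2$ the server also needs the matrices
$$
T_g=\sum_{j\in J_g}\psi''(\langle a_j,Y_g\rangle)a_ja_j^\top-|J_g|\nabla^2\Psi(Y_g).
$$
Fix a smooth convex radial function $\Phi$ with $\nabla^2\Phi\preceq CI$, which vanishes for $\|x\|\le2$ and satisfies $\nabla^2\Phi\succeq I$ for $\|x\|\ge4$. Replacing each remainder by its mean gives the surrogate
$$
\tilde U_k(x)=P_k(x)+\sum_g|J_g|\,\mathbb E_a\,r_k(\langle a,Y_g\rangle,\langle a,x\rangle)+N\Phi(x).
$$

**One-Round Langevin Dynamics (OR-LD).** The potential $\tilde U_2$ has the form
$$
V(x)=V_0(x)+\tfrac12\sum_g\langle x-Y_g,T_g(x-Y_g)\rangle,\tag{1}
$$
with $V_0$ known to the server. The clients convey noisy copies $\hat T_{g,t}=T_g+\sigma\Xi_{g,t}$, one for each future iteration $t$. The matrices $\Xi_{g,t}$ have independent standard Gaussian entries. With fresh standard Gaussian vectors $Z_t$, the server runs
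$$
X_{t+1}=X_t-\gamma\nabla V_0(X_t)-\gamma\sum_g\hat T_{g,t}(X_t-Y_g)+\Big(2\gamma-\gamma^2\sigma^2\sum_g\|X_t-Y_g\|^2\Big)^{1/2}Z_t .\tag{2}
$$
As long as the square root is defined, this is exactly the unadjusted Langevin chain for $V$. The copies are so noisy that, with the shared seed, the whole sequence costs fewer bits than one accurate copy of $T_g$. Lemma 6 gives the parameters and the encoding.

**OR-LD with Poisson correction (OR-LD$^\star$).** If $n\ll d^{3/2}$, the remainders cannot be replaced by their means. Set
$$
s=\sqrt{d/n},\qquad \ell=\log d,\qquad \rho=\ell\sqrt{d/N}+\ell^3s^2,\qquad \lambda=\ell^3s^2\rho .
$$
Let $\chi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $j\in J_g$, put $t_j=\langle a_j,Y_g\rangle$, $\bar t_j=\langle a_j,\bar Y_g\rangle$ and
$$
\Delta_j(t)=\big(r_2(t_j,t)-r_2(t_j,\bar t_j)\big)\,\chi\big((t-\bar t_j)/\rho\big),\qquad \lambda_j(x)=\lambda-\Delta_j(\langle a_j,x\rangle).
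$$
Starting from any reference point, the server performs $\lceil C\ell\rceil$ sweeps of two steps.

1. Given $x$, draw independent counts $\kappa_j\sim\mathrm{Poisson}(\lambda_j(x))$.
2. Given the counts, draw a new $x$ by running (2) for $V_\kappa=P_2-\sum_j\kappa_j\log\lambda_j$.

For each sweep, the seed supplies independent counts $\kappa_j^+\sim\mathrm{Poisson}(2\lambda)$, and the clients send the $a_j$ with $\kappa_j^+>0$. The server obtains $\kappa_j$ by thinning $\kappa_j^+$ with probability $\lambda_j(x)/(2\lambda)$. No message depends on the state of the chain, so all messages are sent at once.

**Theorem 1.** *Assume **A1**.*

*(i) OR-LD has budget $O((d+d^3/n)\log d)$ and error $O(d^{3/2}/n+1/d)$.*

*(ii) OR-LD$^\star$ has budget $\tilde O(d+d^3/n+d^{5/2}/\sqrt N)$ and error $O(1/d)$.*

**Lower bounding the cost of one draw.** A lone client could sample $\pi$ itself and send the result. From two clients on, the term $d^3/n$ is unavoidable.

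**Theorem 2.** *Assume **A1**, $b\ge2$, and fix $\epsilon\in(0,1)$. Every one-round sampler with error at most $\epsilon$ has budget*
$$
B\ge c_\epsilon\,(d+d^3/n).
$$

**Recovering the whole posterior.** For summaries, the surrogates $\tilde U_k$ have optimal error up to a constant factor.

**Theorem 3.** *Assume **A1**. Let $m=n$ for one-round protocols and $m=N$ for interactive protocols. Set $\varepsilon_k=\sqrt d\,(d/m)^{k/2}$.*

*(i) For $k\in\{1,2\}$, there is a summary with budget $O(d^k\log d)$ and error at most $C\varepsilon_k$. In the interactive case it uses two rounds. Sending the rounded data costs $O(nd\log d)$ bits and has error $O(1/d)$.*

*(ii) Fix an integer $k\ge0$ and $\eta\in(0,1)$. If a summary with budget $B\le d\min(n,d^k)$ has error $\epsilon\le1-\eta$, then $\epsilon\ge c_\eta\varepsilon_k$.*

In particular, under the budget in (ii), the error tends to one whenever $\varepsilon_k\to\infty$.

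**Complexity and Communication costs.** We have $d^{5/2}/\sqrt N=(d^3/n)\sqrt{n/(bd)}$. At fixed error $\epsilon$, Theorems 1 and 2 therefore match up to logarithms if $b\ge n/d$ or $n\ge C_\epsilon d^{3/2}$. They also match for every $n$ if $b\ge\sqrt d$. The last two rows of Table 1 follow from Theorem 3, since $\varepsilon_0=\sqrt d$, $\varepsilon_1=d/\sqrt m$ and $\varepsilon_2=d^{3/2}/m$.

For a concrete separation, take $n=d^{1+\delta}$ and $b=d$, with $\delta$ small. Two rounds of $O(d\log d)$ bits recover the entire posterior with vanishing error. One round needs $\Omega(d^{2-\delta})$ bits for a single draw and $\Omega(d^{2+\delta})$ bits for the posterior.

Theorem 2 also limits every method that sends local posterior draws with $O(\log d)$ bits per coordinate. Whatever the recombination rule, one global draw requires $\Omega(d^2/(n\log d))$ local draws from each client.

## 3 Proofs outline

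**Upper bounds.** Given the data, the true parameter has law $\pi$. By the log-Sobolev inequality, it is therefore enough to compare the true and surrogate gradients at $\theta$. There the difference is a sum of centered terms, independent within each half of the data. The cost of OR-LD is the relative entropy between the noisy matrices and pure noise, which does not grow as the step size shrinks.

**A hidden Gaussian matrix.** We split $\theta=(u,v)$. About half of the design forms a Gaussian matrix $W$ that is independent of $\theta$ and of the labels. The corresponding part of $\nabla U(\theta)$ is $W^\top\phi(\theta)$, where $\phi$ is the vector of residuals. A client must describe its rows of $W$ without knowing $u$, and hence without knowing which vector they will multiply.

**One draw.** We choose a vector $\xi$ that follows the locally unpredictable part of $\phi(\theta)$. Gaussian integration by parts shows that a posterior draw correlates with $W^\top\xi$. Gaussian concentration shows that short messages cannot reproduce this correlation.

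**Whole posterior.** Potentials are close to polynomials of bounded degree. For polynomials, closeness in total variation forces closeness of gradients, so a summary must predict $W^\top\phi(\theta)$. The order-$k$ fluctuations of the residuals span about $\min(n,d^k)$ directions, and each direction costs about $d$ bits.

## 4 Conclusion

In high-dimensional logistic regression, a single consensus step is as efficient as interaction for recovering the posterior when $n\gg d^2$. Below that size, even one draw costs at least order $d^3/n$ bits, and below $d^{3/2}$ the posterior costs as much as the raw data.

One regime remains open. If $b\ll n/d$ and $n\lesssim d^{3/2}$, our bounds for one draw differ by a factor $\tilde O(\sqrt{n/(bd)})$, which is at most $\tilde O(d^{1/4})$. Our upper bounds also use the known covariate law, and the parameters of the samplers are chosen for the proofs rather than for practical speed.

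# Supplementary Materials

## A General scheme and technical results

### A.1 General supporting lemmas

**Concentration.** Let $A$ be the design matrix, $A_i$ its rows in $J_i$, and $\phi_j(x)=\psi'(\langle a_j,x\rangle)-y_j$. Suppose $(a_j,\omega_j)_{j\in J}$ are i.i.d., with $|\omega_j|\le1$ and $|J|\ge d$. The standard net argument (Vershynin, 2018, Chapter 4) gives, w.o.p.,
$$
\Big\|\sum_{j\in J}(\omega_ja_j-\mathbb E\omega_ja_j)\Big\|+\Big\|\sum_{j\in J}(\omega_ja_ja_j^\top-\mathbb E\omega_ja_ja_j^\top)\Big\|\le C\sqrt{|J|d}.\tag{3}
$$
We apply (3) conditionally, to polynomially many sets and weights.

In particular, w.o.p. $\|\theta\|\in[1/2,2]$, $\|a_j\|^2\le2d$, $\|A_i\|^2\le Cn$, $\|A\|^2\le CN$ and
$$
\|\nabla^2U^i(\theta)-n\nabla^2\Psi(\theta)\|\le C\sqrt{nd}.\tag{4}
$$
Hoeffding's inequality gives $\sum_{j\in J_i}\phi_j(\theta)^2\ge cn$ w.o.p. We always have $\nabla^2\Psi\preceq I/4$. Restricting the expectation to $|\langle a,x\rangle|\le\|x\|$ shows that $\nabla^2\Psi(x)\succeq cI$ for $\|x\|\le4$.

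**Log-concave measures.** Let $\mu\propto e^{-V}$, where $V$ is smooth and strongly convex with bounded Hessian. Set $\Upsilon(\mu)=\mu(\|(\nabla^2V)^{-1}\|)$. We use the following facts; see Bakry et al. (2014) and, for (L3), Carbery and Wright (2001).

**(L1)** By the Brascamp–Lieb inequality, $\operatorname{Var}_\mu f\le\Upsilon(\mu)$ for every $1$-Lipschitz $f$. Integration by parts gives $\mu(\nabla V\nabla V^\top)=\mu(\nabla^2V)$ and $\operatorname{Cov}_\mu\succeq\mu(\nabla^2V)^{-1}$.

**(L2)** If $\nabla^2V\succeq\alpha I$, then for every probability measure $\nu$ with a smooth density,
$$
\frac\alpha2\mathbf W_2^2(\nu,\mu)\le\mathrm{KL}(\nu\|\mu)\le\frac1{2\alpha}\,\nu\big(\|\nabla\log(\nu/\mu)\|^2\big).
$$

**(L3)** A nonzero polynomial $f$ of degree at most $K$ satisfies $\|f\|_{L^q(\mu)}\le C_{K,q}\|f\|_{L^1(\mu)}$ and $\mu(|f|\le t\|f\|_{L^1(\mu)})\le C_Kt^{1/K}$.

**Lemma 4.** *If $\nabla^2V\preceq LI$, every polynomial $f$ of degree at most $K$ satisfies $\mu(\|\nabla f\|^2)\le KL\operatorname{Var}_\mu f$.*

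*Proof.* We use induction on $K$, the case $K=0$ being trivial. Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. Bochner's identity and the induction hypothesis, applied to each $\partial_lf$, give
$$
\mu((\mathcal Lf)^2)=\mu\big(\|\nabla^2f\|_F^2+\langle\nabla f,\nabla^2V\nabla f\rangle\big)\le KL\,\mu(\|\nabla f\|^2).
$$
Now apply the Cauchy–Schwarz inequality to $\mu(\|\nabla f\|^2)=-\mu((f-\mu(f))\mathcal Lf)$. ∎

### A.2 A hidden Gaussian matrix

Write $\theta=(u,v)$ with $u\in\mathbb R^{\lfloor d/2\rfloor}$, and set $p=\lceil d/2\rceil-1$. Let $\Pi$ be a $p\times d$ matrix, measurable in $v$, whose rows form an orthonormal basis of $\{(0,v'):v'\perp v\}$. Thus $\Pi\theta=0$.

Let $\alpha_j$ be the first $\lfloor d/2\rfloor$ coordinates of $a_j$, and set
$$
S_j=\big(\alpha_j,\langle a_j,(0,v)\rangle,y_j\big),\qquad S=(S_j)_{j\in[N]},\qquad W=A\Pi^\top .
$$
Let $W_i$ denote the rows of $W$ in $J_i$. Given $\theta$, the label $y_j$ depends on $a_j$ only through the first two entries of $S_j$. This gives three properties.

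- $W$ is a standard Gaussian matrix, independent of $(\theta,S)$.
- The data of client $i$ are a function of $(v,S_{J_i},W_i)$.
- $\phi_j(\theta)$ is a function of $(u,S_j)$, and $\Pi\nabla U(\theta)=W^\top\phi(\theta)$.

For $J=J_i$ or $J=[N]$, let $\mu_J$ be the law of $u$ given $(v,S_J)$. Its potential is $d\|u\|^2/2$ plus the negative log-likelihood at $(u,v)$ of the observations in $J$.

**Lemma 5.** *We always have $\Upsilon(\pi),\Upsilon(\mu_J)\le1/d$. Moreover, w.o.p., $\Upsilon(\pi)\le C/N$ and $\Upsilon(\mu_J)\le C/|J|$.*

*Proof.* The first claim follows from the prior. By (4), $\nabla^2U(\theta)\succeq cNI$ w.o.p. Since $\theta\sim\pi$ given $D$, the $\pi$-measure of the set where this bound fails has negligible mean. It is therefore at most $1/N$ w.o.p., which bounds $\Upsilon(\pi)$. The same argument applies to $\mu_J$. ∎

**Polynomial approximation.** Let $\mu$ be $\pi$ or $\mu_J$, on the event of Lemma 5, and let $\|a\|^2\le2d$. By (L1) and (L3), the centered variable $\langle a,x\rangle-\mu(\langle a,\cdot\rangle)$ has $L^q(\mu)$ norm at most $C_qd^{-\delta/2}$.

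Expand $\psi(\langle a,x\rangle+t)$ or $\psi'(\langle a,x\rangle+t)$ to degree $K$ at the mean of $\mu$. All derivatives of $\psi$ are bounded, so the remainder $\mathcal R$ satisfies
$$
\mu(\|\nabla^l\mathcal R\|_F^2)^{1/2}\le C_K\,d^{l/2-\delta(K+1-l)/2},\qquad 0\le l\le K.\tag{5}
$$
For any fixed $q$ and $l$, a sufficiently large constant $K$ makes the sum of $2N$ such errors smaller than $d^{-q}$.

## B Study of the algorithms

Transmitted reals are clipped at $\pm d^C$ and rounded to multiples of $d^{-C}$. Reference points are rounded before anyone uses them, and all approximate potentials are built from rounded values. With overwhelming probability this changes their gradients by at most $d^{-q}(1+\|x\|)$, where $q$ is as large as we wish. It affects none of the bounds below, so we omit rounding from the notation.

### B.1 Proof of Theorem 3(i)

We have $\mathbb E[y_ja_j\mid\theta]=\nabla\Psi(\theta)$. Strong convexity of $\Psi$ on the ball and (3) give, w.o.p.,
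$$
\|Y_g-\theta\|\le C\sqrt{d/n},\qquad \|\bar Y_g-\theta\|\le C\sqrt{d/N},\qquad \|T_g\|\le C\sqrt{nd}.\tag{6}
$$
The clients send their headers, and also the $T_g$ if $k=2$. The server returns $Q\propto e^{-\tilde U_k}$. We have
$$
\nabla^2\tilde U_k=dI+N\nabla^2(\Psi+\Phi)+\mathbf 1_{k=2}\sum_gT_g,
$$
which w.o.p. lies between $cNI$ and $CNI$ everywhere.

Up to the term $N\nabla\Phi(\theta)$, whose second moment is negligible, $\nabla U(\theta)-\nabla\tilde U_k(\theta)$ is the sum of the centered gradients of the remainders. Fix $e$, and condition on $\theta$ and on all blocks $(i,1-e)$. The terms from the blocks $(i,e)$ are then independent and centered. Each has second moment at most
$$
C\,\mathbb E_a\big[\|a\|^2\langle a,\theta-Y_g\rangle^{2k}\big]\le Cd\,\|\theta-Y_g\|^{2k}.
$$
Adding the two values of $e$, we obtain
$$
\mathbb E\,\pi(\|\nabla U-\nabla\tilde U_k\|^2)=\mathbb E\|\nabla U(\theta)-\nabla\tilde U_k(\theta)\|^2\le CNd\,(d/n)^k .
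$$
By (L2) and Pinsker's inequality, the error is at most $C\sqrt d\,(d/n)^{k/2}$.

With two rounds, the clients first send the sums $\sum_{j\in J_g}y_ja_j$ and then use $\bar Y_g$ in place of $Y_g$. The same proof gives $N$ in place of $n$. The claim about rounded data follows from (L2) with $\alpha=d$. ∎

### B.2 Study of OR-LD

**Lemma 6.** *Fix the data and a known number $\varsigma\in[1,C\log d]$. Let $V$ have the form (1), with $cNI\preceq\nabla^2V\preceq CNI$ and $\|T_g\|\le C\sqrt{nd}$. Suppose its minimizer lies within $\varsigma s$ of every $Y_g$. Then $O((1+\varsigma^2d^3/n)\log d)$ bits per client, which do not depend on $V_0$, let the server sample $\mu\propto e^{-V}$ with total variation error $O(d^{-2})$.*

*Proof.* **The ideal chain.** Take $\gamma=d^{-6}/N$ and $t_\star=\lceil Cd^6\log d\rceil$. Start the unadjusted Langevin chain from $\mathbf N(Y_{(1,0)},I/N)$, and let $\nu_t$ be its law at step $t$.

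For an $\alpha$-strongly convex, $L$-smooth potential and $\gamma\le\alpha/(4L^2)$, Vempala and Wibisono (2019, Theorem 1) give
$$
\mathrm{KL}(\nu_t\|\mu)\le e^{-\alpha\gamma t}\,\mathrm{KL}(\nu_0\|\mu)+8\gamma dL^2/\alpha .
$$
By (L2), the initial divergence is polynomial in $d$. Hence $\mathrm{TV}(\nu_{t_\star},\mu)=O(d^{-5/2})$.

The map $x\mapsto x-\gamma\nabla V(x)$ is a $(1-cN\gamma)$-contraction. Each iterate is therefore at mean squared distance $O(\varsigma^2s^2)$ from the minimizer. It is also a $C/\sqrt N$-Lipschitz function of the underlying standard Gaussian variables. By Gaussian concentration, w.o.p.,
$$
\|X_t-Y_g\|\le\mathsf r:=C\varsigma s\qquad\text{for all }g\text{ and all }t\le t_\star .
$$

**The server's chain.** Set $\sigma^2=1/(\gamma b\mathsf r^2)$, and stop (2) if some $\|X_t-Y_g\|$ exceeds $\mathsf r$. Until then the square root in (2) is defined. Given the past, the vectors $\Xi_{g,t}(X_t-Y_g)$ are independent with laws $\mathbf N(0,\|X_t-Y_g\|^2I)$. The total noise in (2) is thus $\mathbf N(0,2\gamma I)$. So the two chains can be coupled to agree w.o.p.

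**The encoding.** The relative entropy of one $\hat T_{g,t}$ with respect to pure noise is
$$
\frac{\|T_g\|_F^2}{2\sigma^2}\le Cnd^2\gamma b\mathsf r^2\le\frac{C\varsigma^2}{d^3n}.
$$
Let $\Lambda=C'\log d$. Split the $t_\star$ matrices of each block into $O(1+\varsigma^2d^3/n)$ predetermined packets, each with relative entropy $h\le\Lambda$. Let $f_1$ be the desired density of a packet and $f_0$ its pure-noise density.

The seed supplies $\lceil e^{3\Lambda}\rceil$ independent candidates from $f_0$. The client accepts each with probability $\min(1,e^{-2\Lambda}f_1/f_0)$ and sends the first accepted index. This takes $O(\Lambda)$ bits.

Under $f_1$, the variable $\log(f_1/f_0)$ has law $\mathbf N(h,2h)$, so it exceeds $2\Lambda$ with probability at most $e^{-\Lambda/4}$. The accepted candidate has density proportional to $\min(f_1,e^{2\Lambda}f_0)$, which is therefore within $e^{-\Lambda/4}$ of $f_1$ in total variation. The probability that no candidate is accepted is at most $\exp(-e^\Lambda/2)$. For $C'$ large, these errors sum to $O(d^{-2})$ over all packets and blocks. ∎

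*Proof of Theorem 1(i).* By (3) and (6), w.o.p. each block contributes $O(\sqrt{nd})$ to $\nabla\tilde U_2(\theta)$ and to $\nabla P_2(\theta)$. Hence
$$
\|\nabla\tilde U_2(\theta)\|+\|\nabla P_2(\theta)\|\le CNs.\tag{7}
$$
By strong convexity, the minimizer of $\tilde U_2$ lies within $Cs$ of every $Y_g$. Apply Lemma 6 with constant $\varsigma$, and add the error $Cd^{3/2}/n$ from Section B.1. ∎

### B.3 Study of OR-LD$^\star$

*Proof of Theorem 1(ii).* **The target.** Put $\beta=\ell^2s^2$. The parameters satisfy
$$
\ell\beta\le\rho\le2\ell s,\qquad \lambda=\ell\beta\rho\le\min(\rho^2,d^{-\delta}),\qquad d\le N\rho^2 .
$$
For $j\in J_g$, the covariate $a_j$ is independent of $(\theta,Y_g,\bar Y_g)$. By (6), w.o.p. $|t_j-\bar t_j|\le\ell s$ and $|\langle a_j,\theta\rangle-\bar t_j|<\rho$ for all $j$.

On the support of $\Delta_j$ we then have $|t-t_j|\le5\ell s$. There the first two derivatives of $r_2(t_j,\cdot)$ are $O(\beta)$ and $O(\ell s)=O(\beta/\rho)$. Consequently,
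$$
|\Delta_j|\le C\beta\rho,\qquad|\Delta_j'|\le C\beta,\qquad|\Delta_j''|\le C\beta/\rho\le C/\ell .\tag{8}
$$
In particular, $\lambda_j\in[\lambda/2,2\lambda]$ everywhere.

Let $\hat U=P_2+\sum_j\Delta_j(\langle a_j,\cdot\rangle)$ and $\hat\pi\propto e^{-\hat U}$. By (6) and (8), the Hessians of $P_2$ and $\hat U$ lie between $cNI$ and $CNI$. Moreover, $\nabla\hat U(\theta)=\nabla U(\theta)$ w.o.p., and their difference has polynomially bounded moments. As in Section B.1, $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)$ is negligible.

**Exact sweeps.** Suppose $x\sim\hat\pi$ and the counts are drawn as in step 1. The factors $e^{\pm\Delta_j}$ cancel in the joint density, so the law of $x$ given $\kappa$ is proportional to $e^{-V_\kappa}$. An exact sweep $\mathcal G$ thus preserves $\hat\pi$.

Let $\mathcal K_x$ be the law of the counts given $x$. Since $\mathrm{KL}(\mathrm{Poisson}(z)\|\mathrm{Poisson}(z'))\le(z-z')^2/z'$, (8) gives
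$$
\mathrm{KL}(\mathcal K_x\|\mathcal K_{x'})\le C\beta^2\lambda^{-1}\|A(x-x')\|^2\le C\ell^{-2}N\|x-x'\|^2 .
$$
Data processing, joint convexity of relative entropy and (L2) now yield
$$
\mathrm{KL}(\nu\mathcal G\|\hat\pi)\le C\ell^{-2}N\,\mathbf W_2^2(\nu,\hat\pi)\le\tfrac12\mathrm{KL}(\nu\|\hat\pi).
$$
The first inequality also applies to the initial point mass, and makes the divergence polynomial in $d$ after one sweep. Hence $\lceil C\ell\rceil$ exact sweeps give error at most $1/d$.

**Implementing step 2.** In every sweep, w.o.p.,
$$
\max_j\kappa_j^+\le\sqrt\ell,\qquad\sum_j\kappa_j^+\le4N\lambda+d\le5N\rho^2 .
$$
The counts $\kappa^+$ are independent of the covariates. So w.o.p. $\|\sum_j\kappa_j^+a_ja_j^\top\|\le C\sqrt\ell\,N\rho^2$.

By (8), the first two derivatives of $\log(\lambda-\Delta_j)$ are bounded by $C/(\ell\rho)$ and $C/(\ell\rho^2)$. For every $\kappa\le\kappa^+$ it follows, using Cauchy–Schwarz for the gradient, that
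$$
\|\nabla^2(V_\kappa-P_2)\|\le CN/\sqrt\ell,\qquad\|\nabla(V_\kappa-P_2)\|\le CN\rho .
$$
Together with (7), this verifies the hypotheses of Lemma 6 with $\varsigma=C\ell$. Each sweep uses a fresh part of the seed, so the implementation adds a total error $O(\ell d^{-2})$.

**The budget.** With overwhelming probability each client sends $O(n\lambda+\ell^2)$ covariates per sweep. We truncate the message otherwise. Since $nd\lambda=\ell^3d^2\rho=\tilde O(d^{5/2}/\sqrt N+d^3/n)$, the budget is as claimed. ∎

## C Lower bound for one draw

Let $\xi\in\mathbb R^N$ be an almost surely nonzero, square-integrable function of $(\theta,S)$. Let $\xi_{(i)}$ be its restriction to $J_i$, and set
$$
K_i=\mathbb E[\xi_{(i)}\xi_{(i)}^\top\mid v,S_{J_i}].
$$
The first lemma limits how well the server can align with $W^\top\xi$, even if it is told $(\theta,S)$.

**Lemma 7.** *Consider a one-round protocol with budget $B$, and a unit vector $e\in\mathbb R^p$ that is a function of $(\theta,S,M,R)$. Then*
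$$
\mathbb E\langle e,W^\top\xi\rangle^2\le C\sum_{i=1}^b\mathbb E\big[\operatorname{tr}K_i+B\|K_i\|\big].
$$

*Proof.* Fix $R$, and let $\mathcal F=\sigma(\theta,S,M)$ and $G_i=W_i^\top\xi_{(i)}$. Given $(\theta,S)$, the pairs $(W_i,M_i)$ are independent. Hence the $G_i$ are independent given $\mathcal F$. Their conditional moments $m_i=\mathbb E[G_i\mid\mathcal F]$ and $\Sigma_i=\mathbb E[G_iG_i^\top\mid\mathcal F]$ depend only on $(\theta,S,M_i)$.

Given $(\theta,S)$, the $m_i$ are independent and centered. Since $\|m_i\|^2\le\|\Sigma_i\|$, we get
$$
\mathbb E\langle e,W^\top\xi\rangle^2\le\mathbb E\Big\|\sum_im_i\Big\|^2+\sum_i\mathbb E\|\Sigma_i\|\le2\sum_i\mathbb E\|\Sigma_i\| .
$$

Let $e_i(M_i,\theta,S)$ be a unit top eigenvector of $\Sigma_i$, so that $\mathbb E\|\Sigma_i\|=\mathbb E\langle e_i,G_i\rangle^2$. Condition on $(v,S_{J_i})$. Then $M_i$ is a function of $W_i$, and $W_i$ is still independent of $(\theta,S)$. For each possible message $\mathsf m$ and each deterministic matrix $w$, define
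$$
f_{\mathsf m}(w)=\mathbb E\big[\langle e_i(\mathsf m,\theta,S),w^\top\xi_{(i)}\rangle^2\mid v,S_{J_i}\big]^{1/2}.
$$
This is a seminorm bounded by $\|K_i\|^{1/2}\|w\|_F$. Averaging over $W_i$ gives $\mathbb E f_{\mathsf m}(W_i)^2=\operatorname{tr}K_i$.

Gaussian concentration and a union bound over the $2^B$ messages give, still conditionally,
$$
\mathbb E\langle e_i,G_i\rangle^2\le\mathbb E\max_{\mathsf m}f_{\mathsf m}(W_i)^2\le C(\operatorname{tr}K_i+B\|K_i\|).\qquad∎
$$

Let $\theta'$ be a draw from $\pi$, independent of $\theta$ given $D$. Then $(\theta,\theta')$ has conditional law $\pi\otimes\pi$. By Lemma 5, $N\Upsilon(\pi)$ has bounded moments of every order. So (L1) and (L3) give
$$
\mathbb E\|\theta'-\theta\|^{2q}+\mathbb E\langle a_j,\theta'-\theta\rangle^{2q}\le C_q(d/N)^q .\tag{9}
$$
Note that $\|\Pi\theta'\|\le\|\theta'-\theta\|$.

**Lemma 8.** *Let $\mathsf t=\operatorname{tr}(\Pi\operatorname{Cov}_\pi\Pi^\top)$. Then $\mathsf t\ge cd/N$ w.o.p., and*
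$$
\langle\Pi\theta',W^\top\xi\rangle=-\mathsf t\,\langle\xi,\phi(\theta')\rangle+\|\xi\|\,O_{\mathbb P}(\sqrt{d/N}).
$$

*Proof.* The bound on $\mathsf t$ follows from (L1), since $\nabla^2U\preceq CNI$ w.o.p. For the identity, we may assume $\|\xi\|=1$.

Condition on $(\theta,S)$ and on $(I-\xi\xi^\top)W$. The remaining randomness in the data is $G=W^\top\xi\sim\mathbf N(0,I_p)$. Put $\omega(x)=\Pi x$ and $h(x)=\langle\xi,\phi(x)\rangle$. The derivative of $U(x)$ with respect to $G$ is $h(x)\omega(x)$. Hence $F(G)=\pi(\omega)$ has Jacobian
$$
\nabla F=-\pi(h)\operatorname{Cov}_\pi(\omega)-E,\qquad E=\pi\big((\omega-F)\,\omega^\top(h-\pi(h))\big).
$$

By (L1), $\operatorname{Var}_\pi h\le\|A\|^2\Upsilon(\pi)$, which has bounded moments. By Hölder's inequality, the nuclear norm of $E$ is at most $2\pi(\|\omega\|^4)^{1/2}(\operatorname{Var}_\pi h)^{1/2}$. By (9), this is $O(d/N)$ in $L^2(\mathbb P)$. Also $|h|\le\sqrt N$ and $\|\operatorname{Cov}_\pi(\omega)\|_F\le\sqrt d\,\Upsilon(\pi)$. Thus
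$$
\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2\le Cd/N.
$$
Two Gaussian integrations by parts give
$$
\mathbb E\big(\langle F,G\rangle-\operatorname{tr}\nabla F\big)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\big((\nabla F)^2\big)\le Cd/N .
$$
Therefore $\langle F,G\rangle=-\mathsf t\,\pi(h)+O_{\mathbb P}(\sqrt{d/N})$.

It remains to pass from posterior means to the draw $\theta'$. Given $(\theta,D)$, the variable $\langle\omega(\theta')-F,G\rangle$ is centered with variance at most $\Upsilon(\pi)\|G\|^2=O_{\mathbb P}(d/N)$. Finally, $\mathsf t\,(h(\theta')-\pi(h))=O_{\mathbb P}(d/N)$. ∎

*Proof of Theorem 2.* Suppose that $\xi$ and a number $\mathsf H$ satisfy
$$
\|\xi\|^2=O_{\mathbb P}(\mathsf H),\qquad\mathbb P\big(\langle\xi,\phi(\theta')\rangle\ge c\mathsf H\big)\to1,\qquad \mathsf Hd/N\ge C_\epsilon .\tag{10}
$$
By Lemma 8,
$$
-\langle\Pi\theta',W^\top\xi\rangle\ge c\mathsf Hd/N-O_{\mathbb P}(\sqrt{\mathsf Hd/N}).
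$$
Let $e=\Pi\theta'/\|\Pi\theta'\|$. For $C_\epsilon$ large, (9) shows that $\langle e,W^\top\xi\rangle^2\ge c_\epsilon\mathsf H^2d/N$ with probability at least $(1+\epsilon)/2$.

The output $X$ of the sampler is independent of $\theta$ given $D$. So the laws of $(\theta,D,X)$ and $(\theta,D,\theta')$ are within $\epsilon$ in total variation. The same inequality therefore holds for $X$ with probability at least $(1-\epsilon)/2$. Lemma 7 gives
$$
\sum_i\mathbb E\big[\operatorname{tr}K_i+B\|K_i\|\big]\ge c_\epsilon\mathsf H^2d/N .\tag{11}
$$

**The term $d$.** Take $\xi=\phi(\theta)$ and $\mathsf H=N$. We have $cN\le\|\xi\|^2\le N$ w.o.p., and $\|\phi(\theta')-\phi(\theta)\|\le\|A\|\|\theta'-\theta\|=O_{\mathbb P}(\sqrt d)$. So (10) holds. Since $\|K_i\|\le\operatorname{tr}K_i\le n$, (11) yields $B+1\ge c_\epsilon d$. This proves the theorem when $d^2/n<C_\epsilon$.

**The term $d^3/n$.** Assume $d^2/n\ge C_\epsilon$, and take $\mathsf H=bd$. Define
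$$
\mathsf g_i=\sum_{j\in J_i}\phi_j(\theta)\alpha_j,\qquad\zeta_i=\frac1n\Big(\mathsf g_i+du-\frac1{b-1}\sum_{l\ne i}\mathsf g_l\Big),\qquad\xi_j=\langle\alpha_j,\zeta_i\rangle\quad(j\in J_i).
$$
This choice ensures that $\sum_i\zeta_i=bdu/n$.

The vector $\mathsf g_i+du$ is the gradient of the potential of $\mu_{J_i}$. By (L1), its second moment matrix given $(v,S_{J_i})$ has norm at most $d+\|A_i\|^2$. Given $(\theta,S_{J_i})$, the other $\mathsf g_l$ are independent and centered, with covariance at most $nI$. Thus
$$
\big\|\mathbb E[\zeta_i\zeta_i^\top\mid v,S_{J_i}]\big\|\le(d+n+\|A_i\|^2)/n^2 .
$$
Since $K_i$ has rank at most $d$, we deduce
$$
\mathbb E\|K_i\|\le C,\qquad\mathbb E\operatorname{tr}K_i\le Cd,\qquad\mathbb E\|\zeta_i\|^2\le Cd/n,\qquad\mathbb E\|\xi\|^2\le Cbd .\tag{12}
$$

We now check the middle condition of (10). First,
$$
n\langle\xi,\phi(\theta)\rangle=\sum_i\|\mathsf g_i\|^2+d\Big\langle u,\sum_i\mathsf g_i\Big\rangle-\frac1{b-1}\sum_{i\ne l}\langle\mathsf g_i,\mathsf g_l\rangle .
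$$
Given $\theta$, the components of the $\alpha_j$ orthogonal to $u$ are Gaussian and independent of $\phi(\theta)$. Hence $\|\mathsf g_i\|^2\ge cnd$ for all $i$, w.o.p. By their second moments, the other two terms are $O_{\mathbb P}(d\sqrt N)$ and $O_{\mathbb P}(n\sqrt d)$. So $\langle\xi,\phi(\theta)\rangle\ge cbd$ with probability tending to one.

Next, Taylor's formula gives
$$
\langle\xi,\phi(\theta')-\phi(\theta)\rangle=\sum_i\big\langle(\zeta_i,0),\nabla^2U^i(\theta)(\theta'-\theta)\big\rangle+\langle\xi,\mathcal R\rangle,\qquad|\mathcal R_j|\le\langle a_j,\theta'-\theta\rangle^2 .
$$
By (4), (9) and (12), the sum over $i$ is bounded in absolute value, w.o.p., by
$$
C\Big(n\Big\|\sum_i\zeta_i\Big\|+\sqrt{nd}\sum_i\|\zeta_i\|\Big)\|\theta'-\theta\|=O_{\mathbb P}\big(bd\sqrt{d/N}\big).
$$
By (9), $\|\mathcal R\|=O_{\mathbb P}(d/\sqrt N)$, so $\langle\xi,\mathcal R\rangle=O_{\mathbb P}(d\sqrt{d/n})$. Both terms are $o_{\mathbb P}(bd)$, and (10) holds.

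Inserting (12) in (11) gives $d+B\ge c_\epsilon d^3/n$. Together with $B+1\ge c_\epsilon d$, this completes the proof. ∎

## D Lower bound for the whole posterior

We prove Theorem 3(ii). Fix $q$ such that $d^{-q}=o(\varepsilon_k)$.

### D.1 A summary predicts the gradient

Given $(M,R)$, draw $D'$ from the conditional law of $D$, independently of $(\theta,D)$. Let $\pi'\propto e^{-U'}$ be its posterior.

**Lemma 9.** *If the summary has error $\epsilon\le1-\eta$, then with probability at least $\eta^2/5$,*
$$
\|W^\top\phi(\theta)-\Pi\nabla U'(\theta)\|\le C_\eta\sqrt N\,(\epsilon+d^{-q}).
$$

*Proof.* Let $f,f'\in[0,1]$ be the densities of $\pi\wedge Q$ and $\pi'\wedge Q$ with respect to $Q$. Then $1-\mathrm{TV}(\pi,\pi')\ge Q(ff')$. Conditional independence and Jensen's inequality give
$$
\mathbb E\,Q(ff')=\mathbb E\,Q\big(\mathbb E[f\mid M,R]^2\big)\ge(1-\epsilon)^2 .
$$
Set $\eta'=\eta^2/2$. By Markov's inequality, with probability at least $\eta'$,
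$$
\mathrm{TV}(\pi,\pi')\le\frac{1-(1-\epsilon)^2}{1-\eta'}\le\min(4\epsilon,1-\eta').
$$
Work on this event and on the overwhelming events of Section A.

The measure $\pi\wedge\pi'$ has mass at least $\eta'$, and
$$
\int|\log(\pi/\pi')|\,\mathrm d(\pi\wedge\pi')\le\int|\pi-\pi'|\le8\epsilon .
$$
Hence $\pi(|\log(\pi/\pi')|\le16\epsilon/\eta')\ge\eta'/2$.

By (5), there is a polynomial $P$ of bounded degree such that $P-\log(\pi/\pi')$ and its gradient have $L^2(\pi)$ norm at most $d^{-q}$. Chebyshev's inequality gives $\pi(|P|\le C_\eta(\epsilon+d^{-q}))\ge\eta'/4$. By (L3), $\|P\|_{L^2(\pi)}\le C_\eta(\epsilon+d^{-q})$. Lemma 4 with $L=CN$ then yields
$$
\pi(\|\nabla U-\nabla U'\|^2)\le C_\eta N(\epsilon+d^{-q})^2 .
$$
Given $(D,D')$, the parameter $\theta$ has law $\pi$. Apply Markov's inequality and project by $\Pi$. ∎

### D.2 The residuals span many directions

Fix a client $i$. Take $J=J_i$ in the one-round case and $J=[N]$ in the interactive case, so that $|J|=m$. Given $(v,S_J)$, regard $\varphi(u)=(\phi_j(u,v))_{j\in J_i}$ as a function of $u$. Set $r=\lceil c_0\min(n,d^k)\rceil$, where $c_0$ is a small constant.

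**Lemma 10.** *Fix $\tau\in(0,1)$. With overwhelming probability over $(v,S_J)$, every subspace $\mathcal V\subset\mathbb R^n$ of dimension less than $r$ satisfies*
$$
\mu_J\big(\operatorname{dist}(\varphi,\mathcal V)\le\mathsf d\big)\le\tau,\qquad\text{where }\ \mathsf d=c_\tau\sqrt n\,(d/m)^{k/2}.
$$

*Proof.* We have $\nabla^k\varphi_j=\omega_j\alpha_j^{\otimes k}$. Here $\omega_j=\psi^{(k+1)}(\langle a_j,(u,v)\rangle)$ for $k\ge1$, and $\omega_j=\varphi_j$ for $k=0$. These tensors have Gram matrix $\Gamma_{jl}=\omega_j\omega_l\langle\alpha_j,\alpha_l\rangle^k$.

The weights are bounded. Conditioning on $\alpha_j$ in each row sum shows that w.o.p., for all $u$,
$$
\|\Gamma\|_F^2\le C\sum_{j,l\in J_i}\langle\alpha_j,\alpha_l\rangle^{2k}\le C(nd^{2k}+n^2d^k).
$$
At the true $u$, Hoeffding's inequality gives $\sum_j\omega_j^2\ge cn$ w.o.p. Indeed, $\|\theta\|\in[1/2,2]$ and $\psi^{(k+1)}$ is not identically zero. Hence $\operatorname{tr}\Gamma\ge cnd^k$ w.o.p. Since the true $u$ has conditional law $\mu_J$, Markov's inequality gives $\mu_J(\operatorname{tr}\Gamma)\ge cnd^k$ w.o.p.

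Let $\mathsf P$ be the orthogonal projection onto $\mathcal V^\perp$. Then
$$
\|\nabla^k(\mathsf P\varphi)\|_F^2=\operatorname{tr}(\mathsf P\Gamma)\ge\operatorname{tr}\Gamma-\sqrt{\dim\mathcal V}\,\|\Gamma\|_F .
$$
For $c_0$ small, the right side has $\mu_J$-mean at least $cnd^k$.

By (5), there is a polynomial map $\tilde\varphi$ of bounded degree such that $\varphi-\tilde\varphi$ and its $k$-th derivative have $L^2(\mu_J)$ norm at most $d^{-q}$. Applying Lemma 4 $k$ times, coordinate by coordinate and with $L=Cm$, gives
$$
\mu_J(\|\mathsf P\tilde\varphi\|^2)\ge cn\,(d/m)^k .
$$
Conclude by applying (L3) to the polynomial $\|\mathsf P\tilde\varphi\|^2$ and Chebyshev's inequality to $\varphi-\tilde\varphi$. ∎

### D.3 Short transcripts do not predict the gradient

Fix $R$, and let $\mathcal F=\sigma(\theta,S,M)$. Put $G_i=W_i^\top(\phi_j(\theta))_{j\in J_i}$, so that $\sum_iG_i=W^\top\phi(\theta)$.

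Given $(\theta,S)$, the values of $(W_1,\dots,W_b)$ that produce a given transcript form a product set. The $G_i$ are therefore independent given $\mathcal F$, also for interactive protocols. Define
$$
\mathsf q_i(z)=\sup_x\mathbb P(\|G_i-x\|\le z\mid\mathcal F).
$$

**Lemma 11.** *If $B\le d\min(n,d^k)$, then $\mathbb E\,\mathsf q_i(z_\tau)\le2\tau$ for $z_\tau=c_\tau\sqrt n\,\varepsilon_k$.*

*Proof.* Choose a measurable center $x_i$ attaining the supremum. In the one-round case, we can take it to depend only on $(\theta,S_{J_i},M_i)$.

Condition on $(v,S_J)$ and on $(W_l)_{l\ne i}$, within the event of Lemma 10. Then $u\sim\mu_J$ is independent of $W_i$. The string $\mathsf m$ sent by client $i$ is a function of $W_i$ with at most $2^B$ values. In the interactive case this string determines the whole transcript, because the other clients' data are now fixed. In both cases, therefore, $x_i=x_{\mathsf m}(u)$.

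Take $z_\tau=\vartheta\,\mathsf d\sqrt p$ for a small constant $\vartheta$, and set
$$
f_{\mathsf m}(W_i)=\mu_J\{u:\|W_i^\top\varphi(u)-x_{\mathsf m}(u)\|\le z_\tau\}.
$$
Fix $\mathsf m$, and draw $u_1,\dots,u_r$ independently from $\mu_J$. Consider the event that, for every $l$, both of the following hold:

- $\|W_i^\top\varphi(u_l)-x_{\mathsf m}(u_l)\|\le z_\tau$;
- $\varphi(u_l)$ is at distance more than $\mathsf d$ from the span of $\varphi(u_1),\dots,\varphi(u_{l-1})$.

Given $W_i$, Lemma 10 shows that this event has probability at least $(f_{\mathsf m}(W_i)-\tau)_+^r$.

Now fix points $u_l$ satisfying the second condition. Given its predecessors, $W_i^\top\varphi(u_l)$ is Gaussian with covariance at least $\mathsf d^2I_p$. By the volume bound, it falls in a given ball of radius $z_\tau$ with probability at most $(\sqrt e\,\vartheta)^p$. Hence
$$
\mathbb E(f_{\mathsf m}(W_i)-\tau)_+^r\le(\sqrt e\,\vartheta)^{pr}.
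$$
Summing over $\mathsf m$ and using Jensen's inequality gives
$$
\mathbb E\max_{\mathsf m}f_{\mathsf m}(W_i)\le\tau+2^{B/r}(\sqrt e\,\vartheta)^p .
$$
Since $B/r\le d/c_0$, a small $\vartheta$ makes the last term at most $e^{-p}$. Removing the conditioning proves the lemma. ∎

The last lemma adds up the clients' contributions. It is a dimension-free form of the Kolmogorov–Rogozin inequality, and its proof follows Esseen (1968).

**Lemma 12.** *Let $G_1,\dots,G_b$ be independent random vectors. Suppose that at least $b/2$ of them put mass at most $1/2$ on every ball of radius $z$. Then, for all $x$ and all $w>0$,*
$$
\mathbb P\Big(\Big\|\sum_iG_i-x\Big\|\le w\Big)\le Cb^{-1/2}(1+w/z).
$$

*Proof.* Let $\hat G_i$ be the characteristic function of $G_i$, and let $Z$ be a standard Gaussian vector. The probability is at most
$$
\sqrt e\;\mathbb E\exp\Big(-\frac{\|\sum_iG_i-x\|^2}{2w^2}\Big)\le\sqrt e\;\mathbb E\prod_i|\hat G_i(Z/w)| .
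$$
Keep only the $b'\ge b/2$ indices of the hypothesis. By Hölder's inequality, it suffices to bound $\mathbb E|\hat G_i(Z/w)|^{b'}$ for each of them.

The difference of two independent copies of $G_i$ has characteristic function $|\hat G_i|^2$, and its norm exceeds $z$ with probability at least $1/2$. Using $y^{b'}\le\exp(-b'(1-y^2)/2)$ and Jensen's inequality, we get
$$
\mathbb E|\hat G_i(Z/w)|^{b'}\le\sup_{y\ge z/w}\mathbb E\exp\big(-b'(1-\cos(yZ_1))/4\big).
$$
The density of $yZ_1$ modulo $2\pi$ is at most $C(1+1/y)$. The right side is therefore at most $Cb^{-1/2}(1+w/z)$. ∎

*Proof of Theorem 3(ii).* Take $\tau=\eta^2/100$ and $w=c_\eta'\sqrt b\,z_\tau$. The data $D'$ are independent of $W$ given $\mathcal F$ and $R$. We may therefore treat $x=\Pi\nabla U'(\theta)$ as a fixed center.

By Lemma 11 and Markov's inequality, with probability at least $1-8\tau$, at least half of the clients have $\mathsf q_i(z_\tau)\le1/2$. Lemma 12 then gives
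$$
\mathbb P\big(\|W^\top\phi(\theta)-x\|\le w\big)\le8\tau+Cb^{-1/2}+Cc_\eta' .
$$
This is less than $\eta^2/5$ if $b$ exceeds a constant $b_\eta$ and $c_\eta'$ is small.

If $b\le b_\eta$, decrease $c_\eta'$ so that $w\le z_\tau$. Conditioning on $G_2,\dots,G_b$ bounds the same probability by $\mathbb E\,\mathsf q_1(z_\tau)\le2\tau<\eta^2/5$.

Both bounds hold for every value of $R$. Comparing them with Lemma 9, we obtain
$$
C_\eta\sqrt N\,(\epsilon+d^{-q})\ge w=c_\eta\sqrt N\,\varepsilon_k .
$$
Since $d^{-q}=o(\varepsilon_k)$, it follows that $\epsilon\ge c_\eta\varepsilon_k$. ∎
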